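\documentclass[a4paper,11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lma}{Lemma}[section]
\newcommand{\Xs}{\mathcal{X}}
\newcommand{\Ys}{\mathcal{Y}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\begin{document}
\title[Output error minimization for nonlinear and irreversible systems]{Output error minimization by back and forth nudging for nonlinear and irreversible systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a back and forth nudging method with fixed, explicit gains for computing the exact minimizer of the output error, that is, the strong constraint 4D-Var estimate. The method stores trajectories between sweeps, and its backward observer is well posed for parabolic systems. For linear systems with a coercive cost, it converges exponentially for all data and any amount of dissipation. For semilinear systems whose nonlinearity is dominated by an observability inequality, a critical point with a small enough adjoint state is the unique global minimizer, and the method converges to it exponentially from every initial guess, even if the cost has other local minima.

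We verify the assumptions, for small noise, in two cases with a large nonlinearity. The first is the Navier--Stokes system in dimension two or three, with a regular true flow, finitely many sufficiently dense sensors, and a suitably weighted background term. The second is a semilinear heat equation in dimension at most three, whose reaction term has two bounded derivatives. It is observed on an arbitrary open set, and its initial state is sought in a finite-dimensional space.
\end{abstract}

\maketitle

\section{Introduction}

Suppose that a dynamical system is observed, partially and with noise, during a time interval $[0,T]$. Variational data assimilation estimates its initial state by a least squares fit of the model output to the data. For a nonlinear model this problem is not convex, and a descent method may end in a local minimum that has nothing to do with the true state.

The \emph{back and forth nudging} (BFN) method of Auroux and Blum \cite{AB05,AB08} replaces the optimization by repeated forward and backward runs of an observer. Aalto \cite{Aalto} showed that the two approaches can give the same estimate. If a linear system is skew-adjoint and exactly observable, and the gains tend to zero at a suitable rate, then BFN converges to the minimizer of the output error. He also treated a small, bounded dissipation $Q=-(A+A^*)$, at the price of inserting the operator $e^{At}e^{A^*t}$ in the feedback.

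The models for which BFN was designed, however, are nonlinear and diffusive. For them the backward observer is ill posed \cite{AN}. Reversing the sign of the diffusion \cite{ABN} or regularizing the backward equation \cite{FTV} restores well-posedness but biases the estimate. The question considered here is whether two observer runs per iteration, with explicit gains, can still produce the least squares estimate for such models.

We show that they can, if the observers are given a memory. The backward observer is nudged toward the forward trajectory with a gain that contains the dissipation $Q$, and the difference of the two trajectories is fed into the next sweep. This method is defined in Section~\ref{sec:setup}. In Section~\ref{sec:linear} we prove that for linear systems with a coercive cost it converges exponentially to the exact minimizer. The gains stay fixed, $e^{At}e^{A^*t}$ is not needed, and $Q$ may be large or unbounded.

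The main result, Theorem~\ref{thm:main}, concerns semilinear systems in which an observability inequality dominates the nonlinearity. If the adjoint state at a critical point of the cost is small enough, which is a condition on the misfit, then this point is the unique \emph{global} minimizer and the method converges to it exponentially from \emph{every} initial guess.

These assumptions do not force the nonlinearity to be small. In Section~\ref{sec:NS} we verify them for the Navier--Stokes equations with any viscosity, assuming a regular true flow, sufficiently dense sensors, small noise and a suitable background weight. In dimension three the limit minimizes the cost among all Leray--Hopf solutions. In Section~\ref{sec:heat} we verify them for semilinear heat equations observed on an arbitrarily small open set, assuming a small misfit and a finite-dimensional space of initial states. The thresholds in both applications depend on $T$ and have not been optimized.

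Single bars $|\cdot|$ denote the norm of the state space or of the output space, and $\ip{\cdot,\cdot}$ denotes inner products and duality pairings. Double bars denote the corresponding $L^2(0,T)$ norms, so that $\norm{v}^2=\int_0^T|v|^2dt$. The constant $c$ may change from line to line.

\section{Problem setup and the nudging method with memory}\label{sec:setup}

Let $\Vs\subset\Xs\subset\Vs'$ be a Gelfand triple of real separable Hilbert spaces, possibly with $\Vs=\Xs$, and let $\Ys$ be another real separable Hilbert space. Set
\[
\Ws=L^2(0,T;\Vs)\cap H^1(0,T;\Vs')\subset C([0,T];\Xs).
\]
The model is
\begin{equation}\label{eq:model}
\dot z=Az+F(z),\qquad z(0)=x,
\end{equation}
and its solution is denoted by $z[x]$. The data $y\in L^2(0,T;\Ys)$ are noisy measurements of $Cz$. The operators $A\in\mathcal L(\Vs,\Vs')$ and $C\in\mathcal L(\Xs,\Ys)$ may depend on $t$, provided they are weakly measurable and uniformly bounded. The map $F\in C^1(\Vs,\Vs')$ includes any known load. It may depend measurably on $t$, with $F(0)\in L^2(0,T;\Vs')$. We wish to minimize
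\begin{equation}\label{eq:cost}
J(x)=\frac12\norm{y-Cz[x]}^2+\frac\beta2|x-x_b|^2,\qquad x\in\Xs_0 .
\end{equation}
Here $\Xs_0\subset\Xs$ is a closed subspace with orthogonal projection $P_0$, $x_b\in\Xs_0$ is a background state, and $\beta\ge0$. The cost of \cite{Aalto} is the case $\Xs_0=\Xs$, $\beta=0$.

Put $Q=-(A+A^*)$. We assume that gains $\kappa>0$ and $\gamma\ge0$ have been chosen so that
\begin{equation}\label{eq:G}
G=Q+\kappa C^*C+\gamma I
\end{equation}
is coercive on $\Vs$, uniformly in $t$. Write $|v|_G^2=\ip{Gv,v}$, and $|g|_*^2=\ip{g,G^{-1}g}$ for the dual norm. Fix also a closed convex set $\Ps\subset\Vs$ containing $0$, and let $\Pi(t)$ be the nearest point projection onto $\Ps$ in the norm $|\cdot|_{G(t)}$.

The $j$th sweep uses a stored correction $\pi_j\in L^2(0,T;\Vs)$ with values in $\Ps$. With the abbreviation $\hat z_j=z_j^++\pi_j$, the \emph{forward observer} is
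\begin{equation}\label{eq:fwd}
\dot z_j^+=Az_j^++F(\hat z_j)+\kappa C^*(y-Cz_j^+)+\gamma(z_{j-1}^--z_j^+)+\big(F'(\hat z_j)^*-G\big)\pi_j .
\end{equation}
The \emph{backward observer}, written in the original time and solved from $T$ to $0$, is
\begin{equation}\label{eq:bwd}
\dot z_j^-=Az_j^-+F(z_j^-)+G(z_j^--\hat z_j),\qquad z_j^-(T)=z_j^+(T).
\end{equation}
Their difference $p_j=z_j^--z_j^+$ gives the estimate $x_j$ and the input of the next sweep:
\begin{equation}\label{eq:update}
\begin{gathered}
x_j=\frac{P_0\big(z_j^-(0)+p_j(0)\big)+\kappa\beta x_b}{1+\kappa\beta},\\
z_{j+1}^+(0)=x_j-p_j(0),\qquad \pi_{j+1}(t)=\Pi(t)p_j(t).
\end{gathered}
\end{equation}
The initial guess consists of $z_1^+(0)\in\Xs$, $z_0^-\in L^2(0,T;\Xs)$ and $\pi_1$. If $\Xs_0=\Xs$ and $\beta=0$, then \eqref{eq:update} gives the usual restart $z_{j+1}^+(0)=z_j^-(0)$. If $\pi_j=0$ and $\gamma=0$, then \eqref{eq:fwd} is the usual observer with colocated feedback. Unlike classical BFN, the method stores trajectories and evaluates the term $F'(\hat z_j)^*\pi_j$. The data reach the backward observer only through $z_j^+$.

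We use two assumptions. The first is an observability inequality for the linear part, with a source term.
\begin{itemize}
\item[(A1)] There is $\delta\in(0,1]$ such that for all $\ve\in\Ws$ and $\xi\in\Xs_0$,
\[
\delta\norm{\ve}_G^2\le\norm{\dot\ve-A\ve}_*^2+\kappa\norm{C\ve}^2+\kappa\beta|\xi|^2+|\ve(0)-\xi|^2 .
\]
\item[(A2)] There are $\ell\le\sqrt\delta/8$ and $m\le\delta/20$ such that for a.e.\ $t$, all $v,w,\tilde w\in\Vs$ and all $\pi\in\Ps$,
\[
|F'(w)v|_*\le\ell|v|_G,\qquad \big|\ip{(F'(w)-F'(\tilde w))v,\pi}\big|\le m|w-\tilde w|_G|v|_G .
\]
\end{itemize}
Up to the numerical factor, the bound on $\ell$ is the one that allows $F$ to be absorbed in (A1). The bound on $m$ limits the size of $\Ps$.

The \emph{adjoint state} $p=p[x]$ is defined by
\begin{equation}\label{eq:adj}
-\dot p=A^*p+F'(z[x])^*p+\kappa C^*(y-Cz[x]),\qquad p(T)=0 .
\end{equation}
Under (A2), the four equations \eqref{eq:model}, \eqref{eq:fwd}, \eqref{eq:bwd} and \eqref{eq:adj} are well posed. Indeed,
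\[
-\ip{Av,v}\ge\tfrac12|v|_G^2-c|v|^2,\qquad \ip{(A+G)v,v}\ge\tfrac12|v|_G^2,
\]
and $\ell+m<\frac14$. So in its own direction of time each equation has the form $\dot v+\mathcal M(v)=g$, where $\mathcal M:\Vs\to\Vs'$ is Lipschitz and
\[
\ip{\mathcal M(v)-\mathcal M(w),v-w}\ge\tfrac14|v-w|_G^2-c|v-w|^2 .
\]
Such an equation has a unique solution in $\Ws$, which is a Lipschitz function of the initial value in $\Xs$ and of $g\in L^2(0,T;\Vs')$; see \cite[Chapter~2]{Lions}.

The reason for the choice \eqref{eq:G} is that the Riccati equation
\[
\dot P=AP+PA^*+G-P(\kappa C^*C+\gamma I)P,\qquad P(0)=I,
\]
then has the solution $P\equiv I$. Without the last two terms its solution is the correction $e^{At}e^{A^*t}$ of \cite{Aalto}. Thus we add the fictitious model noise that makes the Kalman gain colocated, and $\pi_j$ removes the resulting bias. For a linear system one sweep is a Rauch--Tung--Striebel smoother \cite{RTS}, and it performs a step of Rockafellar's proximal method of multipliers \cite{Rock}. The update at $t=0$ is a Douglas--Rachford step \cite{LM}. Projecting the multiplier is a known safeguard, see Kanzow \emph{et al.}\ \cite{KSW}. Augmented Lagrangians have been applied to 4D-Var by Rao and Sandu \cite{RS}, and iterated smoothers by Mandel \emph{et al.}\ \cite{MBG}.

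Convergence of BFN to the true state from exact data was proved for linear infinite-dimensional systems by Ramdani \emph{et al.}\ \cite{RTW}, and for wave equations with a small Lipschitz nonlinearity by Fridman and Terushkin \cite{FT}. Farhat \emph{et al.}\ \cite{FTV} point out that sparse data need not determine the initial state of a dissipative system, which is one reason to aim at the minimizer of \eqref{eq:cost}. For nonlinear 4D-Var, the safeguarded Gauss--Newton methods studied by Cartis \emph{et al.}\ \cite{CKLN} approach stationarity from any initial guess, but need not find the global minimum. Cox \cite{Cox} studies uniqueness and non-uniqueness of critical points. Ramlau's algorithm \cite{Ramlau} reaches a global minimizer of a Tikhonov functional under a source condition with a smallness requirement on the background error, which we do not impose. Iterations based on Carleman weights \cite{BdBE,NK,Le} converge globally, but they solve weighted least squares problems at each step and do not aim at the minimizer of \eqref{eq:cost}. That a small adjoint state certifies global optimality was shown for elliptic control problems by Ahmad Ali \emph{et al.}\ \cite{ADH}. We know of no earlier proof that a nudging method reaches the global minimizer of the output error for a nonlinear irreversible system.

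\section{Results}

Let $x,\tilde x\in\Xs_0$, $z=z[x]$, $p=p[x]$ and $\ve=z[\tilde x]-z$. Expanding the squares in \eqref{eq:cost} and integrating $\frac{d}{dt}\ip{p,\ve}$ gives
\begin{equation}\label{eq:expand}
\begin{split}
\kappa\big(J(\tilde x)-J(x)\big)={}&\ip{\kappa\beta(x-x_b)-p(0),\ve(0)}+\frac\kappa2\norm{C\ve}^2+\frac{\kappa\beta}2|\ve(0)|^2\\
&-\int_0^T\ip{F(z+\ve)-F(z)-F'(z)\ve,p}\,dt .
\end{split}
\end{equation}
The integral is $o(\norm{\ve}_G)$ by dominated convergence. Hence $J$ is Fr\'echet differentiable on $\Xs_0$, and $x^o$ is a critical point if and only if
\begin{equation}\label{eq:crit}
P_0\,p^o(0)=\kappa\beta(x^o-x_b).
\end{equation}
Here and below, $z^o=z[x^o]$ and $p^o=p[x^o]$. We measure the error at the start of the $j$th sweep by
\[
E_j=\norm{\pi_j-p^o}_G^2+\gamma\norm{z_{j-1}^--z^o}^2+|z_j^+(0)-x^o+p^o(0)|^2 .
\]
All our theorems rest on the following lemma, in which $E_1$ may be arbitrarily large.

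\begin{lma}\label{lma:contr}
Assume \textup{(A1)} and \textup{(A2)}. Let $x^o$ be a critical point of $J$ with $p^o(t)\in\Ps$ for a.e.\ $t$. There are $\theta\in(0,1)$ and $c>0$, independent of $y$ and of the initial guess, such that for all $j\ge1$,
\[
E_{j+1}\le\theta E_j\qquad\text{and}\qquad |x_j-x^o|^2+\norm{z_j^--z^o}_{\Ws}^2\le cE_j .
\]
\end{lma}

\begin{proof}
Fix $j$ and write
\begin{gather*}
\ve=z_j^--z^o,\qquad \ve_-=z_{j-1}^--z^o,\qquad \xi=x_j-x^o,\\
q=p_j-p^o,\qquad s=p_j-\pi_j=z_j^--\hat z_j .
\end{gather*}
By \eqref{eq:bwd},
\begin{equation}\label{eq:e}
\dot\ve=A\ve+F(z_j^-)-F(z^o)+Gs .
\end{equation}
Subtract \eqref{eq:fwd} from \eqref{eq:bwd} and use $A+G=-A^*+\kappa C^*C+\gamma I$. This gives
\[
-\dot p_j=A^*p_j+F'(\hat z_j)^*\pi_j+F(\hat z_j)-F(z_j^-)+\kappa C^*(y-Cz_j^-)+\gamma(z_{j-1}^--z_j^-),
\]
with $p_j(T)=0$. Comparing with \eqref{eq:adj}, we get $q(T)=0$ and
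\begin{equation}\label{eq:q}
\begin{split}
-\dot q={}&A^*q+F'(\hat z_j)^*\pi_j-F'(z^o)^*p^o+F(\hat z_j)-F(z_j^-)\\
&-\kappa C^*C\ve-\gamma(\ve-\ve_-).
\end{split}
\end{equation}
Now integrate $\frac d{dt}\ip{q,\ve}$ over $[0,T]$. The terms with $A$ cancel, and
\begin{equation}\label{eq:pair}
\ip{q(0),\ve(0)}+\int_0^T\big(\ip{Gs,q}+\gamma\ip{\ve-\ve_-,\ve}\big)dt+\kappa\norm{C\ve}^2+N=0 .
\end{equation}
Since $q=s+\pi_j-p^o$, the nonlinear terms can be grouped as
\begin{align*}
N=\int_0^T\Big(&\ip{F(z_j^-)-F(z^o),s}+\ip{F(z_j^-)-F(\hat z_j),\ve}\\
&+\ip{F(z_j^-)-F(z^o)-F'(\hat z_j)\ve,\pi_j}\\
&-\ip{F(z_j^-)-F(z^o)-F'(z^o)\ve,p^o}\Big)dt .
\end{align*}
Each of the first two integrands is bounded by $\ell|s|_G|\ve|_G$. For the other two, write $F(z_j^-)-F(z^o)=\int_0^1F'(z^o+r\ve)\ve\,dr$ and note that $z^o+r\ve-\hat z_j=s-(1-r)\ve$. As $\pi_j$ and $p^o$ take values in $\Ps$, these integrands are bounded by $m(|s|_G+\frac12|\ve|_G)|\ve|_G$ and $\frac m2|\ve|_G^2$. Thus
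\begin{equation}\label{eq:N}
|N|\le(2\ell+m)\norm{s}_G\norm{\ve}_G+m\norm{\ve}_G^2 .
\end{equation}
It is essential that this bound does not involve the multiplier error $\pi_j-p^o$.

The other terms of \eqref{eq:pair} telescope. We have
\begin{align*}
2\ip{Gs,q}&=|q|_G^2-|\pi_j-p^o|_G^2+|s|_G^2,\\
2\ip{\ve-\ve_-,\ve}&=|\ve|^2-|\ve_-|^2+|\ve-\ve_-|^2 .
\end{align*}
By \eqref{eq:update} and \eqref{eq:crit}, $(1+\kappa\beta)\xi=P_0(\ve(0)+q(0))$. Hence $\ip{\ve(0)+q(0),\xi}=(1+\kappa\beta)|\xi|^2$, which can be rewritten as
\[
2\ip{q(0),\ve(0)}=|\xi-q(0)|^2-|\ve(0)-q(0)|^2+|\ve(0)-\xi|^2+2\kappa\beta|\xi|^2 .
\]
The last term of $E_j$ is $|\ve(0)-q(0)|^2$, and that of $E_{j+1}$ is $|\xi-q(0)|^2$. Since $\Pi(t)$ is nonexpansive and fixes $p^o(t)$,
\begin{equation}\label{eq:next}
E_{j+1}\le\norm{q}_G^2+\gamma\norm{\ve}^2+|\xi-q(0)|^2 .
\end{equation}
Therefore \eqref{eq:pair} yields $E_{j+1}\le E_j-D^2+2|N|$, where
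\[
D^2=\norm{s}_G^2+\kappa\norm{C\ve}^2+\kappa\beta|\xi|^2+|\ve(0)-\xi|^2+\gamma\norm{\ve-\ve_-}^2 .
\]

Apply (A1) to \eqref{eq:e}. Because $\norm{Gs}_*=\norm{s}_G$, we get $\sqrt\delta\norm{\ve}_G\le D+\ell\norm{\ve}_G$, and so
\begin{equation}\label{eq:eD}
\sqrt\delta\,\norm{\ve}_G\le\tfrac87D .
\end{equation}
With \eqref{eq:N} and $\delta\le1$ this gives $2|N|\le(\frac47+\frac4{35}+\frac{32}{245})D^2\le\frac56D^2$. We conclude that
\begin{equation}\label{eq:decr}
E_{j+1}\le E_j-\tfrac16D^2 .
\end{equation}

It remains to bound the errors by $D$. From \eqref{eq:e} and \eqref{eq:eD} we get $\norm{\ve}_{\Ws}\le cD$, and then $|\xi|\le|\ve(0)|+D\le cD$. As $D^2\le6E_j$, the second claim follows. Next, \eqref{eq:q} can be written as $-\dot q=A^*q+F'(z^o)^*q+g$ with
\begin{align*}
g={}&\big(F'(\hat z_j)-F'(z^o)\big)^*\pi_j-F'(z^o)^*s+F(\hat z_j)-F(z_j^-)\\
&-\kappa C^*C\ve-\gamma(\ve-\ve_-).
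\end{align*}
By (A2) and $\hat z_j-z^o=\ve-s$, we have $\norm{g}_*\le cD$, and hence $\norm{q}_{\Ws}\le cD$. Now \eqref{eq:next} shows that $E_{j+1}\le c_1D^2$ for some constant $c_1$. Then \eqref{eq:decr} gives the first claim with $\theta=6c_1/(6c_1+1)$.
\end{proof}

We say that the method \emph{converges globally and exponentially} to $x^o$ if there are $c>0$ and $\theta\in(0,1)$ such that, for every initial guess and all $j$,
\[
|x_j-x^o|^2+\norm{z_j^--z^o}_{\Ws}^2\le c\,\theta^jE_1 .
\]

\subsection{Linear systems}\label{sec:linear}

In the linear case there is no condition on the data, and no projection is needed.

\begin{thm}\label{thm:linear}
Let $F$ be independent of $z$, and let $\Ps=\Vs$. Assume that the solutions of $\dot z=Az$ with $z(0)\in\Xs_0$ satisfy
\[
\norm{Cz}^2+\beta|z(0)|^2\ge\delta_0|z(0)|^2
\]
for some $\delta_0>0$. Then for all data, and all gains for which $G$ is coercive, the method converges globally and exponentially to the unique minimizer of $J$.
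\end{thm}

\begin{proof}
The cost is a coercive quadratic function, so it has a unique minimizer. Assumption (A2) holds with $\ell=m=0$. To check (A1), let $D^2$ denote its right hand side, and write $\ve=\ve_1+\ve_2$, where $\dot\ve_1=A\ve_1$ and $\ve_1(0)=\xi$. Then $\norm{\ve_2}_{\Ws}\le cD$. Consequently $\delta_0|\xi|^2\le\norm{C\ve_1}^2+\beta|\xi|^2\le cD^2$, and $\norm{\ve}_G\le cD$. Lemma~\ref{lma:contr} now applies.
\end{proof}

This covers the systems of \cite{Aalto}. Let $A=A_0-Q/2$, where $A_0$ is skew-adjoint and $Q\ge0$ is bounded. The unitary change of variable $z\mapsto e^{-A_0t}z$ leads to our setting with $\Vs=\Xs$, and any $\kappa,\gamma>0$ are admissible. Equations \eqref{eq:fwd}--\eqref{eq:update} keep their form under this change, so they can be solved in the original variables, in the mild sense. For the wave equation $u_{tt}=\Delta u-a(x)u_t$ with bounded $a\ge0$, the gain is
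\[
G=\begin{bmatrix}0&0\\0&2a\end{bmatrix}+\kappa C^*C+\gamma I .
\]
Under exact observability the limit is the exact minimizer, however large $a$ is.

\subsection{Nonlinear systems}

We come to the main result.

\begin{thm}\label{thm:main}
Assume \textup{(A1)} and \textup{(A2)}.
\begin{itemize}
\item[(i)] Let $x^o$ be a critical point of $J$ with $p^o(t)\in\Ps$ for a.e.\ $t$. Then $x^o$ is the unique global minimizer of $J$, and the method converges to it globally and exponentially.
\item[(ii)] Suppose that $\Ps$ contains $\{v\in\Vs:|v|\le R\}$ for some $R>0$. There is $J_0>0$, independent of $y$, such that a point $x^o$ as in \textup{(i)} exists whenever $\inf J<J_0$.
\end{itemize}
\end{thm}

\begin{proof}
Let $x\in\Xs_0$ be any point such that $p[x]$ takes values in $\Ps$. By (A2), the integral in \eqref{eq:expand} is at most $\frac m2\norm{\ve}_G^2$. Since $\norm{\dot\ve-A\ve}_*\le\ell\norm{\ve}_G$, assumption (A1) with $\xi=\ve(0)$ gives
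\[
\kappa\norm{C\ve}^2+\kappa\beta|\ve(0)|^2\ge(\delta-\ell^2)\norm{\ve}_G^2 .
\]
Moreover, $\delta-\ell^2-m\ge\delta/2$ and $|\ve(0)|\le c\norm{\ve}_{\Ws}\le c\norm{\ve}_G$. Hence there is $c_2>0$, independent of $x$, such that
\begin{equation}\label{eq:support}
J(\tilde x)\ge J(x)+\ip{\nabla J(x),\tilde x-x}+c_2|\tilde x-x|^2\qquad\text{for all }\tilde x\in\Xs_0 .
\end{equation}
Taking $x=x^o$ and using Lemma~\ref{lma:contr} proves (i).

By \eqref{eq:adj}, $\sup_t|p[x](t)|^2\le cJ(x)$ with $c$ independent of $x$ and $y$. So \eqref{eq:support} holds whenever $J(x)<J_0:=R^2/c$. Ekeland's variational principle gives a minimizing sequence along which $\nabla J\to0$. If $\inf J<J_0$, then \eqref{eq:support} shows that this sequence is Cauchy. Its limit $x^o$ is a minimizer with $J(x^o)<J_0$, which proves (ii).
\end{proof}

The assumptions do not make $J$ convex, nor do they exclude other local minima. For example, take $\Vs=\Xs=\Xs_0=\Ys=\mathbb C\cong\mathbb R^2$, $A=0$, $C=I$ and $\beta=\gamma=0$. Let $F(z)=i\,a(|z|^2)z$, where $a$ is real and smooth, vanishes near $0$, and equals $2\pi/T$ on $[1,\infty)$. For the exact data $y(t)=e^{2\pi it/T}$ we have $J(1)=0$, while $J(x)=\frac T2(1+|x|^2)$ near $x=0$. Gradient descent with small steps, started near $0$, stays there. On the other hand, (A1) holds with $\delta=1$, and (A2) holds for large $\kappa$ if $\Ps$ is the unit disc. So the method converges to $x^o=1$ from every initial guess.

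\section{Navier--Stokes equations with coarse measurements}\label{sec:NS}

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded smooth domain. Let $\Xs$ and $\Vs$ be the closures of the divergence free test fields in $L^2$ and $H_0^1$, and give $\Vs$ the norm $|\nabla v|$. We write $|\cdot|_4$ for the $L^4$ norm. With viscosity $\mu>0$ and load $f\in L^2(0,T;\Vs')$, the Navier--Stokes equations read
\begin{equation}\label{eq:NS}
\dot z=Az+B(z,z)+f,
\end{equation}
where
\[
\ip{Au,w}=-\mu\int_\Omega\nabla u:\nabla w,\qquad \ip{B(u,v),w}=\frac12\int_\Omega(u\otimes v+v\otimes u):\nabla w .
\]
In both dimensions,
\begin{equation}\label{eq:lady}
|B(u,v)|_{\Vs'}\le|u|_4|v|_4,\qquad |v|_4\le c|v|^{1/4}|\nabla v|^{3/4}.
\end{equation}
As in the work of Azouani \emph{et al.}\ \cite{AOT} and of Biswas and Price \cite{BP} on forward nudging, the sensors have a resolution $h$:
\begin{equation}\label{eq:sensors}
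|Cv|\le|v|\le|Cv|+h|\nabla v|,\qquad v\in\Vs .
\end{equation}
Examples of finite rank are the projection onto the lowest Stokes modes and the averaging over cubes of side proportional to $h$.

Take $\Xs_0=\Xs$. For a Leray--Hopf solution $z$ of \eqref{eq:NS} with any initial value in $\Xs$, define its cost by
\[
\mathcal J(z)=\frac12\norm{y-Cz}^2+\frac\beta2|z(0)-x_b|^2 .
\]
The observers are run with a cutoff in the convection term, in the spirit of \cite{CRK}. Given $M\ge1$, fix $\zeta\in C_c^\infty(\mathbb R)$ equal to $1$ on $[0,(M+1)^4]$, and set
\begin{equation}\label{eq:choice}
\begin{gathered}
F(v)=\zeta(|v|_4^4)B(v,v)+f,\qquad \kappa=1/\beta,\qquad\gamma=0,\\
\Ps=\{v\in\Vs:|\nabla v|\le\beta^{-1/8}\}.
\end{gathered}
\end{equation}
The backward gain is then $G=-2A+\beta^{-1}C^*C$. The cutoff is only a device of the algorithm: the limit solves the original equation and minimizes the original cost.

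\begin{thm}\label{thm:NS}
There are $\beta_0,c>0$, depending only on $\Omega,\mu,T,M$ and $\zeta$, with the following property. Let $z^\dagger\in\Ws$ solve \eqref{eq:NS} with $|z^\dagger(t)|_4\le M$ for a.e.\ $t$. Assume that $d=z^\dagger(0)-x_b$ belongs to $\Vs$ with $|\nabla d|\le M$. Let $C$ satisfy \eqref{eq:sensors}, let $y=Cz^\dagger+\nu$, and let $\beta>0$ satisfy
\[
\max\big(h^2,\norm{\nu}\big)\le\beta\le\beta_0 .
\]
Then $\mathcal J$ has a unique minimizer $z^o$ among all Leray--Hopf solutions of \eqref{eq:NS}, and $|z^o(0)-z^\dagger(0)|\le c\sqrt\beta$. The method with the choices \eqref{eq:choice} converges globally and exponentially to $z^o(0)$.
\end{thm}

\begin{proof}
In this proof $\beta\le1$, and $c$ depends only on $\Omega,\mu,T,M,\zeta$. The symbol $J$ refers to the model with the cutoff.

\emph{Step 1: the assumptions.} Integrating $\ip{\dot\ve-A\ve,\ve}$ gives, for $\ve\in\Ws$,
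\[
\norm{\ve}_G^2\le2\norm{\dot\ve-A\ve}_*\norm{\ve}_G+|\ve(0)|^2+\kappa\norm{C\ve}^2 .
\]
Since $\kappa\beta=1$ and $|\ve(0)|^2\le2|\xi|^2+2|\ve(0)-\xi|^2$, (A1) holds with $\delta=\frac14$. The map $F-f:L^4\to\Vs'$ is smooth, with bounded first and second derivatives. Thus
\begin{equation}\label{eq:F4}
|F'(w)v|_{\Vs'}\le c|v|_4,\qquad |(F'(w)-F'(\tilde w))v|_{\Vs'}\le c|w-\tilde w|_4|v|_4 .
\end{equation}
We have $|\nabla v|\le c|v|_G$ and $|g|_*\le c|g|_{\Vs'}$. By \eqref{eq:sensors} and $h^2\le\beta$, also $|v|\le c\sqrt\beta|v|_G$. Then \eqref{eq:lady} gives
\begin{equation}\label{eq:4G}
|v|_4\le c\beta^{1/8}|v|_G .
\end{equation}
So the inequalities in (A2) hold with $\ell,m\le c\beta^{1/8}$, and (A2) is satisfied for small $\beta_0$.

\emph{Step 2: the misfit at a minimizer.} A minimizing sequence of $J$ is bounded in $\Xs$. Its trajectories are bounded in $\Ws$, hence precompact in $L^2(0,T;L^4)$ by the Aubin--Lions lemma. We can therefore pass to the limit in the equation, and $J$ has a minimizer $x^o$.

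Put $\ve=z^o-z^\dagger$, $\chi=y-Cz^o$ and $S^2=\norm{\chi}^2+\beta|\ve(0)|^2$. We follow the usual argument for convergence rates in Tikhonov regularization \cite{EKN}. The cutoff is inactive along $z^\dagger$, so $J(x^o)\le J(z^\dagger(0))$ gives
\begin{equation}\label{eq:compare}
S^2\le\beta^2+2\beta|\ip{d,\ve(0)}| .
\end{equation}
In particular $|\ve(0)|\le c$. By \eqref{eq:F4} and \eqref{eq:lady}, $\frac d{dt}|\ve|^2+\mu|\nabla\ve|^2\le c|\ve|^2$, and hence
\[
\norm{\ve}+\norm{\nabla\ve}\le c|\ve(0)|\le c .
\]
The function $\psi(t)=(1-t/T)e^{At}d$ is bounded by $c$ in $L^\infty(0,T;\Vs)$, $L^2(0,T;H^2)$ and $H^1(0,T;\Xs)$. Testing the equation of $\ve$ with it gives
\[
-\ip{d,\ve(0)}=\int_0^T\big(\ip{\ve,\dot\psi+A\psi}+\ip{F(z^o)-F(z^\dagger),\psi}\big)dt .
\]
By \eqref{eq:F4}, $|F(z^o)-F(z^\dagger)-2B(z^\dagger,\ve)|_{\Vs'}\le c|\ve|_4^2$. Also $|\ip{B(z^\dagger,\ve),\psi}|\le M|\ve||\nabla\psi|_4$. Consequently, by Young's inequality and $\norm{\ve}\le c$,
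\[
|\ip{d,\ve(0)}|\le c\norm{\ve}+c\norm{\ve}^{1/2}\norm{\nabla\ve}^{3/2}\le c\norm{\ve}+\tfrac14|\ve(0)|^2 .
\]
Since $C\ve=\nu-\chi$, condition \eqref{eq:sensors} gives $\norm{\ve}\le c(S+\beta)$. Inserting these bounds in \eqref{eq:compare}, we get $\frac12S^2\le c\beta(S+\beta)$. Therefore
\begin{equation}\label{eq:rates}
\norm{\chi}\le c\beta,\qquad|\ve(0)|\le c\sqrt\beta .
\end{equation}

\emph{Step 3: the adjoint state and the cutoff.} The spectral theorem gives $|e^{At}g|\le ct^{-1/2}|g|_{\Vs'}$ and $|\nabla e^{At}g|\le ct^{-1}|g|_{\Vs'}$. By \eqref{eq:lady}, and then by duality and \eqref{eq:F4},
\begin{equation}\label{eq:smooth}
|e^{At}g|_4\le ct^{-7/8}|g|_{\Vs'},\qquad |\nabla e^{At}F'(w)^*v|\le ct^{-7/8}|\nabla v| .
\end{equation}
By \eqref{eq:rates}, the source $\kappa C^*\chi$ in \eqref{eq:adj} is bounded by $c$ in $L^2(0,T;\Xs)$. Its Duhamel integral is thus bounded by $c$ in $L^\infty(0,T;\Vs)$, and for a.e.\ $t$,
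\[
|\nabla p^o(t)|\le c+c\int_t^T(r-t)^{-7/8}|\nabla p^o(r)|\,dr .
\]
Gr\"onwall's inequality for weakly singular kernels \cite[Lemma~7.1.1]{Henry} gives $|\nabla p^o(t)|\le c$. This holds for every $t$, because $p^o$ is continuous in $\Xs$. For small $\beta_0$, then, $p^o$ takes values in $\Ps$, and Theorem~\ref{thm:main}(i) shows that the method converges globally and exponentially to $x^o$.

By \eqref{eq:crit}, $\ve(0)=p^o(0)-d$, so $|\nabla\ve(0)|\le c$. With \eqref{eq:lady} and \eqref{eq:rates} this gives $|e^{At}\ve(0)|_4\le c\beta^{1/8}$. By Duhamel's formula and \eqref{eq:smooth},
\[
|\ve(t)|_4\le c\beta^{1/8}+c\int_0^t(t-r)^{-7/8}|\ve(r)|_4\,dr .
\]
Hence $|\ve(t)|_4\le c\beta^{1/8}\le1$ for small $\beta_0$. It follows that $|z^o(t)|_4\le M+1$, so that $z^o$ solves \eqref{eq:NS} and $F'(z^o)=2B(z^o,\cdot)$. Being in $\Ws$, it is a Leray--Hopf solution.

\emph{Step 4: comparison with Leray--Hopf solutions.} Let $z$ be such a solution and $w=z-z^o$. Since $z^o\in L^\infty(0,T;L^4)$, the weak--strong energy inequality \cite{Serrin} applies:
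\[
\tfrac12|w(T)|^2+\mu\norm{\nabla w}^2\le\tfrac12|w(0)|^2+\int_0^T\!\!\int_\Omega(w\cdot\nabla w)\cdot z^o\,dx\,dt .
\]
We have $w\in L^2(0,T;\Vs)$ and $\dot w\in L^{4/3}(0,T;\Vs')$. As $p^o\in\Ws\cap L^\infty(0,T;\Vs)$, mollification in time shows that $p^o$ is an admissible test function for the equation of $w$. The computation leading to \eqref{eq:expand} is therefore valid, now with the remainder $B(w,w)$. Using \eqref{eq:crit}, the energy inequality and \eqref{eq:4G}, we obtain
\begin{align*}
\frac{\mathcal J(z)-\mathcal J(z^o)}{\beta}&=\frac\kappa2\norm{Cw}^2+\frac12|w(0)|^2-\int_0^T\ip{B(w,w),p^o}\,dt\\
&\ge\frac12\norm{w}_G^2-c\int_0^T\big(|w|_4|\nabla w|+|w|_4^2\big)dt\\
&\ge\Big(\frac12-c\beta^{1/8}\Big)\norm{w}_G^2 .
\end{align*}
For small $\beta_0$ this is positive unless $w=0$.
\end{proof}

Neither the Reynolds number nor the background error has to be small, since $M$ is arbitrary. The theorem is consistent with the counterexamples of \cite{FTV}: the method finds the least squares estimate exactly, but the true initial state only up to $c\sqrt\beta$.

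\section{Semilinear heat equation with local measurements}\label{sec:heat}

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded, connected, smooth domain, and let $\omega\subset\Omega$ be any nonempty open set. Consider
\begin{equation}\label{eq:heat}
u_t=\Delta u+\phi(u)\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $\phi\in C^2(\mathbb R)$ has bounded first and second derivatives, of any size. We minimize the plain output error
\begin{equation}\label{eq:heatcost}
\frac12\int_0^T\!\!\int_\omega|y-u|^2\,dx\,dt
\end{equation}
over initial values in a finite-dimensional subspace $\mathcal U\subset L^2(\Omega)$. Some regularization of this kind is needed, because the problem is ill posed on all of $L^2(\Omega)$.

Here ordinary forward nudging can be unstable for every gain. This happens if $\phi(u)=Lu$ and $L$ exceeds the first Dirichlet eigenvalue of a ball in $\Omega\setminus\omega$. We apply our method to the variable $z=\rho u$, with a positive weight $\rho\in C^1([0,T]\times\overline\Omega)$. Thus $\Vs=H_0^1(\Omega)$, $\Xs=L^2(\Omega)$, $\Ys=L^2(\omega)$, $\Xs_0=\rho(0)\,\mathcal U$, $\beta=0$, and
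\[
Az=\rho\Delta(z/\rho)+(\rho_t/\rho)z,\qquad F(z)=\rho\,\phi(z/\rho),\qquad Cz=(z/\rho)|_\omega .
\]
The weight changes the gains, but $J$ is still the unweighted cost \eqref{eq:heatcost}. Since
\[
Q=-2\Delta-2|\nabla\log\rho|^2-2\rho_t/\rho ,
\]
the gain $G$ is a differential operator, and it is coercive for large $\gamma$.

\begin{thm}\label{thm:heat}
For every $T>0$ and all $\Omega,\omega,\phi,\mathcal U$ as above, there are a weight $\rho$ and constants $\gamma,R,J_0>0$ with the following property. If the infimum of \eqref{eq:heatcost} is less than $J_0$, then it is attained at exactly one initial value $u_0\in\mathcal U$. The method with $\kappa=1$ and $\Ps=\{v\in\Vs:|v|\le R\}$ converges globally and exponentially to $\rho(0)u_0$.
\end{thm}

\begin{proof}
Let $L=\max(1,\sup|\phi'|)$.

\emph{Step 1: the weight.} Let $u\in\Ws$ with $g=u_t-\Delta u\in L^2(0,T;\Xs)$. We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI}, see also \cite[Lemma~1.3]{FCG}. Put $\vartheta(t)=1/(t(T-t))$. There are a positive function $\alpha\in C^2(\overline\Omega)$ and a constant $c_0$ such that for all large $\sigma$, the weight $\rho_0=e^{-\sigma\vartheta\alpha}$ satisfies, for all such $u$,
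\[
\sigma^3\int_0^T\!\!\int_\Omega\vartheta^3\rho_0^2u^2\le c_0\Big(\int_0^T\!\!\int_\Omega\rho_0^2g^2+\sigma^3\int_0^T\!\!\int_\omega\vartheta^3\rho_0^2u^2\Big).
\]
As $\vartheta\ge4/T^2$ and $\vartheta^3\rho_0^2$ is bounded, it follows that
\begin{equation}\label{eq:carl}
\norm{\rho_0u}^2\le c_0T^6\sigma^{-3}\norm{\rho_0g}^2+K_\sigma\norm{u|_\omega}^2 .
\end{equation}

The weight $\rho_0$ vanishes at $t=0$ and $t=T$, so we modify it there. Let $\tau\le T/4$ be so small that $|e^{t\Delta}v|\ge\frac12|v|$ for all $v\in\mathcal U$ and $t\le2\tau$. This is possible because $\mathcal U$ has finite dimension. If $u(0)\in\mathcal U$, Duhamel's formula gives
\begin{equation}\label{eq:u0}
|u(0)|\le2|u(t+\tau)|+2\sqrt{2\tau}\,\norm{g},\qquad 0\le t\le\tau .
\end{equation}
Hence $|u(t)|\le2|u(t+\tau)|+4\sqrt\tau\norm{g}$ for $t\le\tau$. For $t\ge T-\tau$ we have $|u(t)|\le|u(t-\tau)|+\sqrt\tau\norm{g}$. Together these give
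\[
\norm{u}^2\le9\int_\tau^{T-\tau}|u|^2dt+34\tau^2\norm{g}^2 .
\]
Let $b>0$ be the minimum of $\rho_0^2$ on $[\tau,T-\tau]\times\overline\Omega$, and set $\rho=(\rho_0^2+b)^{1/2}$. This weight is positive and $C^1$ on $[0,T]\times\overline\Omega$, and
\[
\norm{\rho u}^2\le10\norm{\rho_0u}^2+34\tau^2\norm{\rho g}^2 .
\]
In view of \eqref{eq:carl}, we can fix $\sigma$ large and $\tau$ small so that
\begin{equation}\label{eq:robust}
\norm{z}\le\frac1{16L}\norm{\dot z-Az}+c\norm{Cz}
\end{equation}
for all $z\in\Ws$ with $z(0)\in\Xs_0$ and $\dot z-Az\in L^2(0,T;\Xs)$. For these $z$, averaging \eqref{eq:u0} over $t$ and using well-posedness also gives
\begin{equation}\label{eq:rough}
\norm{z}_{\Ws}\le c\big(\norm{z}+\norm{\dot z-Az}\big).
\end{equation}

\emph{Step 2: the gain.} Fix $\gamma_0\ge0$ so that $G_0=Q+C^*C+\gamma_0I$ is coercive. Let $\gamma=\gamma_0+\lambda$ with $\lambda\ge1$, so that $G=G_0+\lambda I$. In this step $c$ does not depend on $\lambda$.

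Given $\ve\in\Ws$ and $\xi\in\Xs_0$, let $D^2$ be the right hand side of (A1), and put $v=G^{-1}(\dot\ve-A\ve)$. Then $\norm{v}_G\le D$. Hence $\norm{\lambda v}\le\sqrt\lambda D$, and $G_0v$ has norm at most $cD$ in $L^2(0,T;\Vs')$. Split $\ve=\ve_1+\ve_2$, where
\begin{align*}
\dot\ve_1&=A\ve_1+\lambda v,&\ve_1(0)&=\xi,\\
\dot\ve_2&=A\ve_2+G_0v,&\ve_2(0)&=\ve(0)-\xi .
\end{align*}
Then $\norm{\ve_2}_{\Ws}\le cD$, and so $\norm{C\ve_1}\le cD$. Applying \eqref{eq:robust} and \eqref{eq:rough} to $\ve_1$, we find
\[
\norm{\ve}\le\Big(\frac{\sqrt\lambda}{16L}+c\Big)D,\qquad\norm{\ve}_{\Ws}\le c\sqrt\lambda\,D .
\]
Fix $\lambda\ge8L$ so large that
\[
\norm{\ve}_G\le\sqrt\lambda\,\norm{\ve}+c\norm{\ve}_{\Ws}\le\Big(\frac\lambda{16L}+c\sqrt\lambda\Big)D\le\frac\lambda{8L}D .
\]
This is (A1) with $\sqrt\delta=8L/\lambda$.

\emph{Step 3: the nonlinearity.} The operator $F'(w)$ is multiplication by $\phi'(w/\rho)$, and $G\ge\lambda I$. So the first inequality of (A2) holds with $\ell=L/\lambda=\sqrt\delta/8$. Furthermore,
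\[
\big|\ip{(F'(w)-F'(\tilde w))v,\pi}\big|\le b^{-1/2}\sup|\phi''|\;|w-\tilde w|_4|v|_4|\pi| .
\]
Since $\Vs\subset L^4(\Omega)$, this shows that $F\in C^1(\Vs,\Vs')$, and that the second inequality of (A2) holds with $m\le\delta/20$ if $R$ is small. The result follows from Theorem~\ref{thm:main}.
\end{proof}

The gains and the threshold $J_0$ do not depend on the observed solution. In particular, the theorem applies to every true initial value in $\mathcal U$, however large, and to every noise with $\norm{\nu}^2<2J_0$.

\end{document}
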